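# WORST-CASE EFFICIENCY OF THE ELLIPSOID TRUST REGION BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kiwiel proved that his ellipsoid trust region bundle method minimizes any finite convex function on $\mathbb R^N$ with a minimizer in the initial ellipsoid, and left its rate of convergence open. We show that the basic method has no rate. If $N\ge3$, every deterministic realization whose weights are bounded away from zero can converge arbitrarily slowly, even when it stores all subgradients. For 1-Lipschitz objectives, a unit initial ball and weights reset to a constant, accuracy $\varepsilon$ takes $O(N^2\varepsilon^{-4}\ln(2/\varepsilon))$ evaluations. This bound is attained, up to logarithmic factors, in dimension $O(\ln^2(1/\varepsilon))$. The shallow-cut implementation, with its published parameters and zero stopping tolerance, may need $2^{N-2}$ evaluations for a relative accuracy $2^{-O(N)}$. Shortening its admissible step by one third gives the bound $O(N^2\ln N\ln(2/\varepsilon))$ for relative accuracy $\varepsilon$.

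AMS subject classification. Primary: 65K05. Secondary: 90C25, 90C60.

Key words: Nonsmooth Optimization, Bundle Method, Ellipsoid Algorithm, Rate of Convergence, Lower Bounds.

## 1 - INTRODUCTION

We study how many evaluations the method of Kiwiel [K1] needs to minimize a convex function $f:\mathbb R^N\to\mathbb R$, $N\ge2$. We assume that $f$ attains its minimum value $f^*$ in the unit ball $E_1$. An evaluation at $y$ returns $f(y)$ and one subgradient.

The method combines two algorithms whose efficiency is well understood. The ellipsoid method reaches relative accuracy $\varepsilon$ in $O(N^2\ln(1/\varepsilon))$ evaluations on every finite convex function [N1], [G1]. The proximal bundle method needs $O(\varepsilon^{-3})$ evaluations [K2], and fewer under growth or smoothness conditions (see [D2], [D1], [L2]). A different hybrid, of the ellipsoid and subgradient methods, is analyzed in [R1].

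For the method of [K1], it is known that $f(x^k)\to f^*$ [K1, Theorem 4.7] and that the error can be bounded in terms of the number of ellipsoid updates [K1, Section 5]. We know of no published estimate, upper or lower, of the number of evaluations between updates. We prove the following.

(a) The convergence theorem cannot be strengthened to any rate. This holds in each dimension $N\ge3$, for all deterministic rules for selecting subgradients and choosing weights bounded away from zero (Theorem 3.4).

(b) For 1-Lipschitz objectives and weights reset to a constant, the worst-case exponent of $1/\varepsilon$ is 4, if the dimension may grow like $\ln^2(1/\varepsilon)$ (Theorems 5.2 and 5.4). On this class the hybrid is slower than both of its parents.

(c) In the implemented version, the longest admissible step is 1.2 times the shallow-cut threshold. This permits exponentially many null steps. With the factor 0.8 the number of evaluations is polynomial in $N$ and $\ln(1/\varepsilon)$ (Theorems 6.1 and 6.2).

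Results (a) and (b) come from an interaction between the two parts of the method. Each update lengthens the ellipsoid in the directions that are not cut. The bundle steps must then work in this distorted metric, and no further update is made until they succeed.

Our examples are built by a resisting oracle, as in [N1]. The closest earlier example known to us is Nemirovski's exponential example for the cutting plane method [H1, Example XV.1.1.2], which involves neither a proximal term nor a variable metric. The counter of Section 4 follows the idea of Klee and Minty [K3] and uses the cover inequalities of superincreasing knapsacks (cf. [L1]). The upper bounds use the volume argument of [G1] and the null step estimate of [K2].

Section 2 recalls the method. Section 3 proves (a). Section 4 constructs the counter, which is used for (b) in Section 5 and for (c) in Section 6. Section 7 lists what remains open.

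We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $|x|_A=\langle Ax,x\rangle^{1/2}$, and $e^i$ for the coordinate vectors. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the parameters $m,\eta_{\min},\eta_u,\chi$ below.

## 2 - THE METHOD

The method maintains an iterate $x^k$, a weight $\eta$, an ellipsoid $E=\{x:|x-c|_A\le1\}$ with $B=A^{-1}$, and linearizations
$$f_j(x)=f(y^j)+\langle g^j,x-y^j\rangle,\qquad j\in J.$$
Put $\alpha_j=f(x^k)-f_j(c)$. Fix $m\in(0,1)$, $0<\eta_{\min}\le\eta_u$ and $\chi\in(1,100]$. The following is Algorithm 3.1 of [K1], started at the center of $E_1$, with zero stopping tolerance and with the lower bound $\eta_{\min}$ on the weights.

**Algorithm 2.1**

*Step 0 (Initialization).* Set $E=E_1$, $k=1$, $J=\{1\}$. Evaluate at $y^1=x^1=0$. Choose $\eta\in[\eta_{\min},\eta_u]$.

*Step 1 (Direction finding).* Find the minimizer $y$ of $\max_{j\in J}f_j+\frac\eta2|\cdot-c|_A^2$ and Lagrange multipliers $\mu_j$. The latter solve the dual problem
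$$\text{minimize }\ \tfrac12\Big|\sum\mu_jg^j\Big|_B^2+\eta\sum\mu_j\alpha_j\quad\text{subject to }\ \mu\ge0,\ \sum\mu_j=1.\tag{2.1}$$
With $(p,\alpha)=\sum\mu_j(g^j,\alpha_j)$, we have
$$y=c-Bp/\eta,\qquad v:=\max_{j\in J}f_j(y)-f(x^k)=-|p|_B^2/\eta-\alpha .$$

*Step 2 (Stopping criterion).* If $|p|_B+\alpha\le0$, stop. If $\alpha>0$, go to Step 4.

*Step 3 (Ellipsoid updating).* Replace $E$ by the smallest ellipsoid containing $\{x\in E:\langle p,x-c\rangle\le\alpha\}$. Choose $\eta\in[\eta_{\min},\eta_u]$ and go to Step 1.

*Step 4 (Weight updating).* If $|y-c|_A>1$, multiply $\eta$ by a factor in $[\chi,100]$ and go to Step 1.

*Step 5 (Evaluation).* Evaluate at $y^{k+1}=y$. If $f(y)\le f(x^k)+mv$, set $x^{k+1}=y$ (a serious step). Otherwise set $x^{k+1}=x^k$ (a null step).

*Step 6 (Selection).* Add $k+1$ to $J$. Any old indices with $\mu_j=0$ may be dropped.

*Step 7.* After a serious step choose $\eta\in[\eta_{\min},\eta_u]$. Increase $k$ and go to Step 1.

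A *realization* makes all the free choices by deterministic rules based on the past. The *reset rule*, as in [K1, Section 6], chooses $\eta=\eta_{\min}$ at Steps 0, 3 and 7.

The cut at Step 3 has *normal* $p$ and *depth* $\omega=-\alpha/|p|_B$. Let $u=Bp/|p|_B$. For $-1/N\le\omega<1$ the new ellipsoid is given by (see [T1])
$$c_+=c-\frac{1+N\omega}{N+1}u,\qquad B_+=\beta^2(1-\omega^2)(B-uu^T)+b^2(1-\omega)^2uu^T,\tag{2.2}$$
where
$$b=\frac N{N+1},\qquad \beta=\frac N{\sqrt{N^2-1}}.$$
The logarithm of the volume ratio vanishes at $\omega=-1/N$ and has derivative $-(1+N\omega)/(1-\omega^2)$. Hence
$$\operatorname{Vol}E_+\le e^{-(1+N\omega)^2/(2N)}\operatorname{Vol}E.\tag{2.3}$$
No cut removes a point with $f\le f(x^k)$. Therefore $E\supset E_1\cap\{f\le f(x^k)\}$, so $E$ contains a minimizer and
$$f(x^k)-f^*\le|p|_B+\alpha,\qquad f(x^k)-f^*\le|g^j|_B+\alpha_j.\tag{2.4}$$
Note also that $\alpha\ge f(x^k)-f(c)$. Thus no update occurs while $f(c)<f(x^k)$.

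Each of our examples is the supremum of an ordered list of affine functions, called *pieces*. An evaluation returns the first piece attaining the maximum. We may append a piece during the run if it does not exceed the observed values at the points already evaluated, since the run up to that moment is then unchanged.

Call a set of stored pieces a *basis at $y$* if:

- they have a common value at $y$, and all other stored pieces are smaller there;
- their gradients are affinely independent;
- $-\eta A(y-c)$ is a convex combination of these gradients with positive coefficients.

In that case $y$ is the solution found at Step 1. Moreover, Step 6 must keep a copy of every piece of the basis, whatever the selection rule.

**Lemma 2.2.** Suppose that Step 5 at $y$ returns a piece $\ell$ with gradient $g\ne0$ and $\ell(c)<f(x^k)$. Suppose that $\ell$ strictly exceeds all other pieces on the segment $S=[c,\,c-Bg/\eta_{\min}]$, and that for some $\rho<1$
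$$\langle g,c-y\rangle\le\rho|g|_B,\qquad |g|_B\le\rho\eta_{\min}.$$
Then after at most one more evaluation, at a point of $S$, an update occurs with normal $g$ and depth $\omega\in[0,\rho]$. At that moment $\ell$ is stored, and the current iterate has value $\ell(c)-\omega|g|_B$.

**Proof.** While $\ell$ is stored, it forms a basis at $c-Bg/\eta\in S$. So $p=g$, and $\alpha$ is the value of the current iterate minus $\ell(c)$.

If $\alpha\le0$ at once, the step to $y$ was serious, and $\omega=\langle g,c-y\rangle/|g|_B\le\rho$. Otherwise $c-Bg/\eta$ passes Step 4. The model is exact there, so the step is serious, and then $\omega\in(0,|g|_B/\eta_{\min}]$. In both cases $\omega<1$, so Step 2 does not stop. ∎

At $k=1$ we have $\alpha=0$. Hence, if $g^1\ne0$, the run begins with an update of depth 0 and normal $g^1$.

## 3 - ARBITRARILY SLOW CONVERGENCE

Fix $N\ge3$, a realization, and positive numbers $\delta_k\to0$. We shall lead the center farther and farther from $E_1$. There $f$ may be as steep as we please, and steep pieces produce long sequences of null steps.

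The first piece will vanish at $0$. Let $\varphi$ be the maximum of the pieces listed so far, let $\varphi_*\le0$ be the least value observed so far, and let $\Omega=\{\varphi<\varphi_*\}$.

Call the state *ready* if an update has just been made whose normal is the gradient $g$ of a stored piece $\ell$, and the ball
$$V=\{x:|x-c|_A\le|g|_B/\eta_{\min}\}$$
has three properties: its radius is less than 1, it lies in $\Omega$, and on it $\ell$ strictly exceeds all other pieces. In a ready state the next evaluation is at $y=c-Bg/\eta\in V$.

We first show how to force a prescribed sequence of cuts.

**Lemma 3.1.** Let the state be ready, and let $n^1,\dots,n^M$ be nonzero vectors with $\langle n^1,Bg\rangle<0$. Let $c^1=c,c^2,\dots,c^{M+1}$ be the centers produced by successive cuts of depth 0 with these normals. Suppose that these centers and a compact set $D$ lie in $\Omega$, and that for each $i$
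$$\langle n^i,x-c^i\rangle<0\quad\text{for }x\in D\cup\{c^{i+1},\dots,c^{M+1}\}.\tag{3.1}$$
Then we can append $M$ pieces, each at most $|x|$ and with gradient a positive multiple of the corresponding $n^i$, with the following effect. The algorithm makes $M$ updates with these normals and arbitrarily small depths, and reaches a ready state with $D\subset\Omega$.

**Proof.** For $i\ge2$ choose closed balls $U_i\subset\Omega$ about $c^i$, of radius at most 1, so that (3.1) holds on $D_i=D\cup U_{i+1}\cup\dots\cup U_{M+1}$. Take $\rho\in(0,1)$ so small that, for any depths in $[0,\rho]$, the $i$-th ellipsoid $(\hat c^i,A_i,B_i)$ satisfies
$$\{x:|x-\hat c^i|_{A_i}\le\rho\}\subset U_i\quad(i\ge2),\qquad \langle n^i,x-\hat c^i\rangle<-\rho|n^i|_{B_i}\ \text{ on }D_i\quad(i\le M).\tag{3.2}$$

Suppose that before stage $i$ the state is ready, $D_i\subset\Omega$, and, if $i\ge2$, the radius of $V$ is at most $\rho$. Then $\langle n^i,\hat c^i-y\rangle\le\rho|n^i|_{B_i}$; for $i=1$ the left side is negative by hypothesis. Choose $F$ with
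$$\max_{V\cup D_i}\varphi<F<\varphi_*,$$
and append $F+\lambda\langle n^i,x-\hat c^i\rangle$, where $\lambda>0$ is small.

This piece is below $\varphi_*$ at all evaluated points, including 0, so it is admissible and at most $|x|$. It strictly exceeds the old pieces on $V\cup D_i$. Its segment $S$ lies in $V$, and $\lambda|n^i|_{B_i}\le\rho\eta_{\min}$. So Lemma 2.2 gives the update.

The newly observed values are at least $F-\rho\lambda|n^i|_{B_i}$. By (3.2), $D_i$ remains in $\Omega$. The update decreases $|n^i|_B$, so the new ball $V$ has radius at most $\rho$ and lies in $U_{i+1}\subset D_i$. The state is therefore ready again. ∎

**Lemma 3.2.** In Lemma 3.1, suppose that for some $i\ge2$:

(i) $\langle n^i,Bn^{i-1}\rangle<0$, where $B$ is the matrix after $i-1$ cuts of depth 0;

(ii) the half-space $\{x:\langle n^i,x-c^i\rangle<0\}$ contains a closed ball $G$, which contains the previously evaluated points, the initial $V$, and the unit balls about $c^1,\dots,c^{i-1}$.

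Then we can also arrange that $f(x^k)-f(x^{k'})\ge\delta_k$ for some iterations $k<k'$ of stage $i$, with $|x^{k'}-c^i|\le1$. This takes finitely many additional pieces. They are at most $|x|$ on $G$, and their gradients are positive combinations of $n^{i-1}$ and $n^i$.

**Proof.** For small $\rho$, both hypotheses hold for the actual ellipsoid at stage $i$, and all points evaluated by then lie in $G$. Choose the number $F$ of this stage. Then choose $K$ so large that $\delta_k\le\varphi_*-F$ for all $k\ge K$.

Put $s(x)=\langle n^i,x-\hat c^i\rangle$. By (i), $s(y)>0$. Let $h=s(y)/(K+1)$ and $s_j=s(y)-jh$. With $\ell$ the piece of the ready state and $W$ large, append
$$\ell_j=\ell+3^{-j}W(s-s_j),\qquad j=1,\dots,K.$$
These pieces are strictly below $\ell$ where $s\le0$. In particular, this holds on $G$, on $D_i$ and at the center.

Let $y_j$ be the $A$-projection of $y$ on $\{s\le s_j\}$, so $y_0=y$. This half-space contains the center, hence $y_j\in V$. For large $W$, the largest piece at $y_{j-1}$ is $\ell_j$, and its value exceeds that of the current iterate. The step is therefore null. Then $\{\ell,\ell_j\}$ is a basis at $y_j$, since the multiplier $3^j\eta jh/(W|n^i|_{B_i}^2)$ of $\ell_j$ lies in $(0,1)$. No update or change of weight intervenes.

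After $K$ null steps the trial point is $y_K\in V$. There $s>0$, and no $\ell_j$ exceeds $\ell$. We now append the piece of stage $i$. Its segment $S$ lies in $\{s\le0\}$, so the proof of Lemma 3.1 continues with $y_K$ in place of $y$. The value of the iterate falls from at least $\varphi_*$ to at most $F$, and the new iterate lies in $V\subset U_i$. ∎

We must be able to repeat this delay indefinitely. Let $e=e^1$ and $Z=\operatorname{span}\{e^2,e^3\}$. All normals will lie in $\operatorname{span}\{e^1,e^2,e^3\}$, so this subspace contains the centers and is invariant under $B$. Let $\Gamma$ be the cone of directions in $Z$ along which no piece increases. Then $\Omega+\Gamma\subset\Omega$. Put $u=Be/|e|_B$, which is an $A$-unit vector $A$-orthogonal to $Z$.

Call a ready state *good* if $g$ is a positive multiple of $\sigma e$, where $\sigma=\pm1$, and:

- the segment $\Sigma=[c,\,c+\sigma u/(N+1)]$ lies in $\Omega$;
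- its projection $\Sigma_0=\{x_1e:x\in\Sigma\}$ lies in $\Omega\cap\operatorname{int}E_1$;
- $\Gamma$ contains a sector whose angle in the metric $A$ exceeds $\pi/3$.

**Lemma 3.3.** From a good state, for any sufficiently large ball $G$ about 0, Lemmas 3.1 and 3.2 can be applied so as to reach another good state.

**Proof.** By symmetry let $\sigma=1$. Choose $\psi\in(\pi/3,\pi/2)$ and an $A$-orthonormal basis $z',z''$ of $Z$ such that all nonzero vectors with polar angle in $[0,\psi]$ are interior to $\Gamma$ relative to $Z$. We describe a sequence of cuts of depth 0.

Begin with an even number $T\ge2$ of cuts with normals $-e,e,-e,\dots$. The center moves along $\Sigma$ by alternating steps that decrease by the factor $b$. So each center strictly satisfies the earlier cuts. Let $c'$ be the last center, and introduce coordinates $(\xi,\zeta_1,\zeta_2)$ by
$$x=c'+b^T\xi u+\beta^T(\zeta_1z'+\zeta_2z'').$$
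We ignore the remaining $N-3$ coordinates. By (2.2), the ellipsoid is now the unit ball. The $T$ cuts together leave the slab
$$-1/N^2<\xi<1/N.$$
In this slab $c'+b^T\xi u\in\Sigma$. Hence every point of the slab with $\zeta_1z'+\zeta_2z''\in\Gamma$ lies in $\Omega$.

Next make three cuts, whose normals are the gradients of
$$-\zeta_1-\kappa\xi,\qquad \kappa\zeta_1-\zeta_2,\qquad-\xi.$$
In these coordinates their effect does not depend on $T$. For $\kappa=0$ they produce the centers
$$\frac{(0,1,0)}{N+1},\qquad\frac{(0,1,\beta)}{N+1},\qquad\frac{(\beta^2,1,\beta)}{N+1},$$
and the three final semiaxes all equal $b\beta^2<1$. The new segment $\Sigma'$, for which $\sigma=-1$, has the $\zeta$-coordinates of the last center. On it
$$0<\frac{(1-b)\beta^2}{N+1}\le\xi\le\frac{\beta^2}{N+1}<\frac1N.$$
Thus the three centers and $\Sigma'$ lie in the slab and strictly satisfy all preceding cuts. Their $\zeta$-components have polar angle $0$ or $\arctan\beta<\pi/3$, so they are interior to $\Gamma$.

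All these properties, including $\xi>0$ on $\Sigma'$, persist for small $\kappa>0$. The new cone $\Gamma$ contains the polar angles $[\arctan\kappa,\psi]$. For small $\kappa$ this sector has angle greater than $\pi/3$ in the new metric. Fix such a $\kappa>0$.

Now let $T\to\infty$. On any fixed bounded set $\zeta\to0$ uniformly, because $b^T\xi u=(x_1-c_1')u/u_1$ stays bounded. The second of the three cuts retains the half-space $\kappa\zeta_1-\zeta_2<\kappa'$, where $\kappa'>0$ does not depend on $T$. For large $T$ this half-space contains $G$. The first two normals have inner product $-\kappa$ in our coordinates, and an update with normal $n$ only rescales $Bn$. Hence Lemma 3.2 applies to the second cut.

Finally, the projection $\Sigma_0'$ of $\Sigma'$ is contained in $\Sigma_0$. Its points have the same $\xi$-coordinates as those of $\Sigma'$, while their $\zeta$-coordinates tend to 0. So for large $T$ they too strictly satisfy all $T+3$ cuts.

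Apply Lemmas 3.1 and 3.2 with $D$ a small compact neighborhood of $\Sigma'\cup\Sigma_0'$. If the depths are small enough, the final state is good. ∎

We can now prove the main result of this section.

**Theorem 3.4.** Let $N\ge3$ and $0<\delta_k\to0$. For every realization of Algorithm 2.1 there are a finite convex function $f$ on $\mathbb R^N$ with a minimizer in $E_1$, and a choice of its subgradients, such that
$$f(x^k)-f^*\ge\delta_k\quad\text{for infinitely many }k.$$
Moreover, the sequence $\{x^k\}$ is unbounded.

**Proof.** Start with the piece $\lambda x_1$, where $\lambda\in(0,1]$ is small. After the first update the state is good. Apply Lemma 3.3 repeatedly, with balls $G$ whose radii tend to infinity.

On a bounded set all but finitely many pieces are at most $|x|$, so the supremum of all pieces is finite. The compact sets $\{x\in E_1:\varphi(x)\le\varphi_*\}$ of the successive good states are nonempty and nested. Let $x^*$ be a common point. Then every piece is at most $F_\infty:=\lim\varphi_*$ at $x^*$. In particular, $F_\infty$ is finite.

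Let $f$ be the supremum of all pieces and the constant $F_\infty$. This changes no observed value, and $f(x^*)=F_\infty=f^*$. By Lemma 3.2, each cycle supplies an index with $f(x^k)-f^*\ge\delta_k$, and an iterate within distance 1 of the complement of $G$. ∎

## 4 - A BINARY COUNTER

The slopes in Lemma 3.2 grow exponentially with the number of null steps. For Lipschitz objectives we need a more economical delay. We obtain it from a sequence of projections that counts from $0$ to $2^d-1$. In this section $\zeta=(\zeta_0,\dots,\zeta_d)\in\mathbb R^{d+1}$.

**Lemma 4.1.** Let $d\ge1$ and $Q=11d^22^d$. There are points $z^t$, $-d\le t<2^d$, and linear forms $h_j$, $-d<j<2^d$, with
$$z_0^t=1,\qquad|z^t|^2\le Q,\qquad|\nabla h_j|\le7d^2,$$
and with the following properties, where $I_t=\{j\le t:h_j(z^t)=0\}$.

(i) $h_j(z^t)\le0$ for $j\le t$, and $I_{t+1}\subset I_t\cup\{t+1\}$.

(ii) $h_{t+1}(z^t)=\max_jh_j(z^t)\ge1/2$ for $t\le2^d-2$.

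(iii) The vectors $e^0$ and $\nabla h_j$, $j\in I_t$, are linearly independent, and
$$z^t+\sum_{j\in I_t}\nu_j\nabla h_j=|z^t|^2e^0\quad\text{with }\nu_j>0,\ \sum\nu_j\le Q.$$

**Proof.** Put $\varrho=2+1/d$ and $s_i(\zeta)=\varrho^{-i/2}\zeta_i-d\zeta_0$ for $1\le i\le d$. A point with $\zeta_0=1$ is determined by the $s_i$, and then
$$|\zeta|^2=1+\sum\varrho^i(d+s_i)^2.$$
For $t=\sum t_i2^{i-1}\ge0$ with binary digits $t_i$, define $z^t$ by $s_i=t_i$. For $t<0$, let $s_i=-d$ if $i\le-t$, and $s_i=0$ otherwise. Since $\varrho^d\le\sqrt e\,2^d$, we have $|z^t|^2\le Q$.

Let $\theta>0$ be small. For $1\le i\le d$ put
$$h_{1-i}=-(2d+i)\Big(s_i+\theta\sum_{l>i}s_l\Big).$$
For $j\ge1$, with lowest nonzero digit in position $i$, put $h_j=(1-j2^{-d-1})(C_j+\theta M_j)$, where
$$C_j=\zeta_0-s_i-\sum_{l>i,\ j_l=0}s_l,\qquad M_j=(j+2^{i-1})\zeta_0-2^is_i-\sum_{l>i}2^{l-1}s_l.$$
In both cases call $i$ the *level* of the form. For $\theta=0$ all gradients have norm at most $6d^2$, so the required bound holds for small $\theta$.

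(i) For $t\ge1-i$ we have $h_{1-i}(z^t)\le0$, with equality exactly when $t<2^{i-1}$.

Now let $t\ge j\ge1$, where $j$ has level $i$. Let $t'$ be $t$ with its digits below position $i$ set to zero. Then
$$M_j(z^t)=j+2^{i-1}(1-t_i)-t'.$$
If $t'=j$ or $t'=j+2^{i-1}$, both $C_j$ and $M_j$ vanish at $z^t$. If $t'\ge j+2^i$, then $M_j(z^t)<0$. In this case also $C_j(z^t)\le0$, because the highest position $l$ in which $t$ and $j$ differ has $l>i$, $j_l=0$ and $t_l=1$.

So $h_j(z^t)\le0$, and $j\in I_t$ exactly when $j\le t<j+2^i$. This proves (i). It also shows that $I_t$ contains exactly one form of each level $i>-t$, and no other forms.

(ii) Take $\theta=0$. For $t=-i<0$ we have $h_{t+1}(z^t)=(2d+i)d$. The other forms with $j\le0$ are smaller, and those with $j\ge1$ are at most $1+d^2$. For $t\ge0$ we have $C_{t+1}(z^t)=1\ge C_j(z^t)$ for all $j\ge1$. The factors $1-j2^{-d-1}$ exceed $1/2$ and decrease strictly. With (i), this gives (ii) with strict inequalities, which persist for small $\theta$.

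(iii) Components $1,\dots,d$ of the required identity read
$$\varrho^l(d+s_l)=-\sum_{j\in I_t}\nu_j\,\partial h_j/\partial s_l.$$
For $l\le-t$ both sides vanish. The remaining system is triangular with nonzero diagonal, which gives the linear independence.

Keep $I_t$ fixed and set $\theta=0$. Let $\kappa_l=-\nu_j\,\partial h_j/\partial s_l$ for the form $h_j$ of level $l$. Then $\kappa_l$ equals $\varrho^l(d+s_l)$ minus a sum of some of the $\kappa_i$ with $i<l$. Since
$$(d+1)\sum_{i<l}\varrho^i<d\varrho^l,$$
induction gives $0<\kappa_l\le(d+1)\varrho^l$. Hence $\nu_j>0$ and $\sum\nu_j\le2\sum\kappa_l<Q$. These inequalities persist for small $\theta$. The zeroth component of the identity follows by taking the inner product with $z^t$. ∎

## 5 - LIPSCHITZ OBJECTIVES

We start with the upper bound. Let $0<\varepsilon<1$.

**Lemma 5.1.** Let $f$ be 1-Lipschitz. As long as $f(x^k)-f^*>\varepsilon$, at most $\bar U=2N^2\ln(2/\varepsilon)$ updates occur, and all semiaxes of $E$ are at most $R=(2/\varepsilon)^{1-1/N}$.

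**Proof.** Let $x^*\in E_1$ be a minimizer. Then $E$ contains $x^*+\frac\varepsilon2(E_1-x^*)$, so all its semiaxes are at least $\varepsilon/2$. If $a$ is the largest semiaxis after $U$ updates, (2.3) gives
$$\ln a+U/(2N)\le(N-1)\ln(2/\varepsilon).$$
Hence $U\le\bar U$. By (2.2), $\ln a\le U\ln\beta\le U/(2N(N-1))$. Combining the two inequalities yields $N\ln a\le(N-1)\ln(2/\varepsilon)$. ∎

**Theorem 5.2.** Let $f$ be 1-Lipschitz. With the reset rule, Algorithm 2.1 makes $O\big(N^2\varepsilon^{-4+2/N}\ln(2/\varepsilon)\big)$ iterations with $f(x^k)-f^*>\varepsilon$.

**Proof.** We consider only such iterations. All subgradients have $|g|_B\le R$. Step 4 increases $\eta$ only if $\eta<|p|_B$, so $\eta=O(R)$. All evaluated points lie within $2R$ of $x^*$, so $|v|\le1+4R$ at Step 5.

Let $w_k=\frac12|p|_B^2+\eta\alpha$ be the optimal value of (2.1) at Step 5. Since $\alpha>0$, (2.4) gives
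$$\min\{\varepsilon^2/8,\ \eta_{\min}\varepsilon/2\}\le w_k\le\eta|v|=O(R^2).$$

Suppose that two consecutive evaluations use the same ellipsoid and weight. If the first is a serious step, the old multipliers in (2.1) give $w_{k+1}\le(1-m)w_k$. If it is a null step, mix the old multipliers with weight $\nu\in[0,1]$ on the new linearization. Since
$$\langle Bp,g^{k+1}\rangle+\eta\alpha_{k+1}=\eta\big(f(x^k)-f(y)\big)<m\eta|v|,$$
we obtain
$$w_{k+1}\le w_k-\nu(1-m)w_k+2\nu^2R^2.$$
Take $\nu$ to be a small constant multiple of $w_k/R^2$. In both cases $1/w_{k+1}\ge1/w_k+c_0/R^2$ for a constant $c_0>0$. Therefore a *block* of consecutive evaluations with one ellipsoid and one weight has length $1+O(R^2/w)$, where $w$ is its last value.

Call an evaluation *late* if $w_k\le\eta_{\min}^2/2$, and *early* otherwise. After a late evaluation the next subproblem has weight $\eta$ or $\eta_{\min}$, and its optimal value is at most $w_k$. Unless it causes an update, it has $\alpha>0$. Then $|p|_B\le\eta_{\min}$, and Step 4 is passed. So, for each ellipsoid, the late evaluations come last and form at most two blocks. Their total number is $O(\bar UR^2/\varepsilon^2)$.

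An early serious step lowers $f$ by at least $mw_k/\eta$, which is at least a constant times $1/R$. Since $f(x^1)-f^*\le1$, there are $O(R)$ such steps. Between resets the weight takes $O(\ln2R)$ values. Hence the early evaluations form $O((\bar U+R)\ln2R)$ blocks, each of length $O(R^2)$. Their total number is also $O(\bar UR^2/\varepsilon^2)$. ∎

The bound is essentially $R^2/\varepsilon^2$ with $R\approx1/\varepsilon$. To attain it, we first stretch the ellipsoid while leaving the error large. We do this by cutting most coordinates in cyclic order, with alternating signs.

**Lemma 5.3.** Let $N$ be sufficiently large, $n=N-\lceil\sqrt N\rceil$, and $e^{-\sqrt N}\le a\le1$. For every realization we can list 1-Lipschitz pieces, depending only on $x_1,\dots,x_n$, so that just after some update the following hold.

(i) The matrix $B$ is diagonal and $|c|\le1/2$. The last $N-n$ semiaxes have a common length $R=\Theta(1/a)$. The last $N-n$ coordinates vanish at $c$ and at all evaluated points.

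(ii) A stored piece of slope $N^{-12}$ has the form $\ell=F-\gamma\xi$, where $\xi=\pm(x_1-c_1)/|e^1|_B$ and $\gamma=\Theta(N^{-12}a)$. It strictly exceeds all other pieces where $|x-c|_A\le N^{-5}$, and $f(x^k)=F+\gamma/N$.

(iii) At each evaluated point the observed value is at least $F+\gamma/(4N)+\max\{\gamma\xi,-\gamma\xi/2\}$.

**Proof.** Put $q=\beta^{n-1}b$. Then
$$\ln q=-\frac1{2N}+O(N^{-3/2}),\qquad n\ln\beta=\frac1{2N}+O(N^{-3/2}).\tag{5.1}$$
Let $\bar\jmath=O(N^{3/2})$ be the largest integer with $q^{\bar\jmath}\ge a$, and let $T=n\bar\jmath$. Put $\kappa=N^{-2}$ and $\rho=N^{-7}$, and define $\vartheta>0$ by $\vartheta^n=q/(1+\kappa)$.

For $0\le t\le T+4n$ write $t=jn+i-1$ with $1\le i=i(t)\le n$, and set
$$\sigma_t=(-1)^j,\qquad a_t=\beta^{i-1}q^j,\qquad F_t=N^{-9}\vartheta^t,$$
$$D_t=\frac{(1-q)a_t}{N+1},\qquad\lambda_t=(1+\kappa)\frac{F_t-F_{t+2n}}{D_t}.$$
Then
$$1-\vartheta=\Theta(N^{-2}),\quad F_t=\Theta(N^{-9}a_t),\quad\lambda_t=\Theta(N^{-8}),\quad\lambda_{t+2n}=\lambda_t/(1+\kappa)^2.$$

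*The geometry.* Starting from $E_1$, make cuts with normals $\sigma_te^{i(t)}$ and arbitrary depths in $[0,\rho]$. Let $c^t$ be the center before cut $t$. Let $V_t$ be the ball of radius $N^{-5}$ about $c^t$ in the metric of that ellipsoid.

By (2.2), the first $n$ semiaxes are $\Theta(a_t)$. The accumulated relative error due to the depths is $O((T+N)\rho)=O(N^{-9/2})$. So cut $t$ changes coordinate $i(t)$ of the center by
$$-\sigma_t\frac{a_t}{N+1}\big(1+O(N^{-9/2})\big).$$
For $X_t=\sigma_tc^t_{i(t)}$ this gives
$$X_t-X_{t+2n}=D_t\big(1+O(N^{-7/2})\big).\tag{5.2}$$
In particular, each coordinate moves by alternating steps of decreasing length. Hence $|c^t|=O(N^{-1/2})$.

Define $\ell_t(x)=F_t+\lambda_t(\sigma_tx_{i(t)}-X_t)$. By (5.2), the chord slope $S_t=(F_t-F_{t+2n})/(X_t-X_{t+2n})$ satisfies
$$\lambda_t\ge(1+\kappa/2)S_t,\qquad\lambda_{t+2n}\le(1-\kappa/2)S_t.$$
Summing over consecutive chords yields
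$$\ell_s(c^{t'})\le F_{t'}-\tfrac\kappa2|F_s-F_{t'}|\quad\text{if }s\equiv t'\pmod{2n}.$$

Given $s<T$ and $t\le T+1$ with $s\ne t$, let $t'$ be the least index $\ge t$ congruent to $s$ modulo $2n$. Between $c^t$ and $c^{t'}$, coordinate $i(s)$ is cut at most once, and then with sign $-\sigma_s$. Hence $\ell_s(c^t)\le\ell_s(c^{t'})$. If $t'>t$, then $F_{t'}\le\vartheta F_t$. If $t'=t$, then $|F_s-F_t|\ge(1-\vartheta^{2n})F_t$. Each $\ell_s$ varies by $O(N^{-4}F_t)$ on $V_t$. Consequently, for a constant $c_1>0$,
$$\ell_s\le(1-c_1N^{-3})F_t\quad(s\ne t),\qquad\ell_t=\big(1+O(N^{-4})\big)F_t\qquad\text{on }V_t.\tag{5.3}$$

In place of $\ell_T$ we use the flatter piece
$$\ell(x)=F_T+N^{-12}\sigma_T(x_1-c^T_1).$$
On $V_t$, $t\le T+1$, we have $|x_1-c_1^T|=O(a_t/N)$, so
$$\ell=F_T+O(N^{-4}F_t).\tag{5.4}$$
By (5.3) and (5.4), the unique largest of $\ell_0,\dots,\ell_{T-1},\ell$ on $V_t$ is $\ell_t$ for $t<T$, and is $\ell$ for $t=T,T+1$.

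*The run.* Piece number $t$ depends only on the depths of the earlier cuts. So we can append it when the center reaches $c^t$, and use the above estimates with the later depths set to zero. Piece 0 causes cut 0 at once.

Suppose that cuts $0,\dots,t-1$ have been made, $1\le t\le T$, with all evaluations in $V_0\cup\dots\cup V_{t-1}$. The iterate then has value $(1-O(N^{-6}))F_{t-1}>F_t$. By (5.3), $\alpha>0$. Also $|y-c|_A=|p|_B/\eta=O(N^{-8})\le\rho$. Thus the next evaluation returns piece $t$, which changes no earlier value. Lemma 2.2 then gives cut $t$, with depth in $[0,\rho]$.

Stop after cut $T$. Assertion (i) follows from (2.2) and (5.1). In (ii), $F=\ell(c^{T+1})$, and the formula for $f(x^k)$ follows from Lemma 2.2 and (2.2).

It remains to check (iii). On $V_T$ we have $\xi\le-1/(2N)$, and the observed value is $F-\gamma\xi$. On $V_t$ with $t<T$, the bound in (iii) is $F_T+O(N^{-4}F_t)$. This is below $\ell_t$ by (5.3), since $F_T\le\vartheta F_t$. ∎

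**Theorem 5.4.** There is $N_0$, depending only on $m,\eta_{\min},\eta_u$, with the following property. Let $N\ge\max\{N_0,\,100\ln^2(1/\varepsilon)\}$. For every realization of Algorithm 2.1 there are a polyhedral 1-Lipschitz convex function with a minimizer in $E_1$, and a choice of its subgradients, such that
$$f(x^k)-f^*>\varepsilon\quad\text{for all }k\le N^{-72}\varepsilon^{-4}.$$

**Proof.** Put $a=N^{18}\varepsilon$. If $a>1$ there is nothing to prove. Otherwise apply Lemma 5.3.

Choose $d\ge1$ with $a^{-4}<2^d\le2a^{-4}$. Then $d+2\le\sqrt N$. Let $\pi,\zeta_0,\dots,\zeta_d$ be $d+2$ of the last $N-n$ coordinates, each divided by $R$. Together with $\xi$, they are orthonormal coordinates for the metric $A$. Set
$$P=\frac{2\gamma^2}{m\eta_{\min}},\qquad W=\frac R{N^2}.$$
Then
$$P=O(N^{-12}\gamma),\qquad PQ/W^2=O(N^{-19}).\tag{5.5}$$
Append, in this order, the pieces
$$\ell'=F+P+\gamma\xi-W\pi,\qquad\ell''=F+P-\tfrac12\gamma\xi-W\zeta_0,$$
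$$H_j=\ell+4Wh_j(\zeta)\quad(-d<j<2^d),$$
and the constant $F-\gamma N^{-5}/3$.

These pieces are 1-Lipschitz for large $N$. By Lemma 5.3(i), (iii), they change no observed value. Consider the point that differs from $c$ only in $\xi=N^{-5}$ and $\pi=2\gamma N^{-5}/W$. It lies in $E_1$, and the constant is the largest piece there. Hence
$$F-f^*=\gamma N^{-5}/3=\Theta(N\varepsilon)>\varepsilon.$$

The first trial point has $\xi=\gamma/\eta$, $\pi=0$ and $\zeta=0$, and it returns $\ell'$. The step is serious, because the old value is $F+\gamma/N$ and the new one is $F+O(\gamma^2)$. The new value is $F+P+\Delta$, where $0<\Delta\le mP/2$. It exceeds $f(c)=F+P$, so no update occurs while the steps are null.

We claim that the next bases are $\{\ell,\ell'\}$, at a point with $\zeta=0$, and then
$$\{\ell,\ell',\ell''\}\cup\{H_j:j\in I_t\},\ \text{ at a point with }\zeta=\tau z^t,\qquad t=-d,\dots,2^d-2.$$
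All coordinates other than $\xi,\pi,\zeta$ equal those of $c$.

The pieces of such a basis are equal when
$$W\pi=P+2\gamma\xi,\qquad W\tau=P+\gamma\xi/2.$$
By Lemma 4.1(iii), stationarity in $\pi$ and $\zeta$ holds with the multipliers
$$\mu'=\frac{\eta\pi}W,\qquad\mu''=\frac{\eta\tau|z^t|^2}W,\qquad\mu_j=\frac{\eta\tau\nu_j}{4W}.$$
Stationarity in $\xi$ reads
$$\eta\xi=\gamma(1-2\mu'-\mu''/2).$$
For the basis $\{\ell,\ell'\}$, omit $\tau$, $\mu''$ and the $\mu_j$.

For $\xi\in[0,\gamma/\eta]$ we have $\gamma\xi\le mP/2$, so $W\pi$ and $W\tau$ lie in $[P,2P]$. The multipliers are then positive, and by (5.5) their sum is less than $1/4$. The last equation therefore has a solution $\xi\in(0,\gamma/\eta)$, and $\ell$ receives the remaining positive multiplier. The step passes Step 4, since its squared length is at most $\xi^2+8P^2Q/W^2<1$. The other stored pieces are strictly smaller, by Lemma 5.3(ii) and Lemma 4.1(i). Affine independence follows from Lemma 4.1(iii).

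At the first of these points the evaluation returns $\ell''$. The decrease is $\Delta+\gamma\xi/2<mP<m|v|$, so the step is null. At the point with index $t$ it returns $H_{t+1}$, by Lemma 4.1(ii). The value there is at least $F-P/2+2P>F+P+\Delta$, so this step is null too. Each basis is contained in the previous basis together with the piece just returned. This proves the claim by induction.

Thus at least $2^d>N^{-72}\varepsilon^{-4}$ null steps are made with $f(x^k)>F$. ∎

The power of $N$ has not been optimized. Combining Theorems 5.2 and 5.4, we obtain the exact exponent.

**Corollary 5.5.** Let $N=\lceil100\ln^2(1/\varepsilon)\rceil$ and $\varepsilon\to0$. With the reset rule and any deterministic selection rule, the worst-case number of evaluations on 1-Lipschitz objectives is $\varepsilon^{-4}$ up to powers of $\ln(1/\varepsilon)$.

On the same class, the ellipsoid method needs $O(\ln^5(1/\varepsilon))$ evaluations. The proximal bundle method with a constant weight needs $O(\varepsilon^{-3})$ [D1, Theorem 2.1].

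## 6 - SHALLOW CUTS

The implementation in [K1, Sections 5 and 6] has two more parameters, a threshold $r\in[0,1/N)$ and a step bound $r'\in(0,1]$. It uses the reset rule and differs from Algorithm 2.1 as follows.

- Step 2 also stops if $|g^j|_B+\alpha_j\le0$ for some $j\in J$. Otherwise it always passes to Step 3.
- At Step 3, while one of the cuts $(p,\alpha)$, $(g^j,\alpha_j)$ has depth at least $-r$, the deepest is used for an update, and the depths are recomputed. If any update was made, the weight is reset and Step 1 follows.
- Step 4 increases the weight, by a factor of at least $\chi$, when $|y-c|_A>r'$.

The published values are $r=1/(2N)$, $r'=1.2r$ and $m=0.1$.

**Theorem 6.1.** Let $N\ge3$ and $r<r'\le1/N$. There are a polyhedral $L$-Lipschitz convex function with a minimizer in $E_1$, and a choice of its subgradients, such that under every selection rule
$$f(x^k)-f^*\ge10^{-6}(r'-r)^3N^{-6}2^{-N}L>0\quad\text{for all }k\le2^{N-2}.$$

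**Proof.** Let $d=N-2$ and $\eta=\eta_{\min}$, and put
$$\delta=\frac{r'-r}4,\quad\xi_0=r+2\delta,\quad\gamma=\eta r',\quad\kappa=\frac\delta{7d^2},\quad\tau=\frac{\kappa\delta}{2Q},\quad\Lambda=\frac{4\gamma}{N\kappa\tau}.$$
Use the coordinates $\xi=(x_1-1/(N+1))/b$ and $\zeta=(x_2,\dots,x_N)/\beta$. The pieces, in order, are
$$\ell=-\gamma(\xi+1/N),\qquad\ell'=\ell+2\Lambda(\xi-\xi_0),$$
$$\ell''=\ell+\Lambda\big(\xi-\xi_0+\kappa(\tau-\zeta_0)\big),\qquad H_j=\ell+\Lambda\big(\xi-\xi_0+\kappa h_j(\zeta)\big),$$
and the constant $-\gamma/N$.

The evaluation at $x^1=0$ returns $\ell$, with value 0. The first update makes $E$ the unit ball in the coordinates $(\xi,\zeta)$. On the concentric ball of radius $r$ we have $f=\max\{\ell,-\gamma/N\}<0$. Hence, while $x^k=x^1$, no affine minorant of $f$ gives a cut of depth at least $-r$, and no further update occurs.

Also $f^*=f(c)=-\gamma/N$, and $L=4\Lambda$ is a Lipschitz constant. So $(f(x^1)-f^*)/L=\kappa\tau/16$, which is at least the stated factor. It remains to exhibit $2^d$ null steps.

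The successive trial points and their bases are:

- $(r',0)$, with $\{\ell\}$;
- $(\xi_0,0)$, with $\{\ell,\ell'\}$;
- $(\xi_0,\tau z^t)$, with $\{\ell,\ell',\ell''\}\cup\{H_j:j\in I_t\}$, for $t=-d,\dots,2^d-2$.

Indeed, in the last case stationarity holds with
$$\mu''=\frac{\eta\tau|z^t|^2}{\Lambda\kappa},\qquad\mu_j=\frac{\eta\tau\nu_j}{\Lambda\kappa},\qquad2\mu'+\mu''+\sum\mu_j=\frac{2\eta\delta}\Lambda<1.$$
Here $\mu'>0$, because $\mu''+\sum\mu_j\le\eta\delta/\Lambda$. In the second case omit $\mu''$ and the $\mu_j$. The other requirements on a basis follow from Lemma 4.1(i), (iii). All steps have length at most $r'$, since $\tau\sqrt Q\le\delta$.

The evaluations return $\ell'$, $\ell''$ and $H_{t+1}$, respectively, so the next basis is always stored. Each observed value is at least $-2\gamma/N+\Lambda\kappa\tau/2=0$, so each step is null. ∎

For the published parameters, the relative accuracy in Theorem 6.1 is $2^{-O(N)}$. The ellipsoid method attains it in $O(N^3)$ evaluations. A shorter step removes the difficulty.

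**Theorem 6.2.** Let $r'<r$ and $\vartheta:=m(r+r')/(r-r')<1$. For every finite convex $f$ with a minimizer in $E_1$, the number of iterations with $f(x^k)-f^*>\varepsilon(\max_{E_1}f-f^*)$ is at most
$$\Big(1+\frac{2N^2\ln(1/\varepsilon)}{(1-Nr)^2}\Big)\Big(2+\frac{\ln(2/(r-r'))}{\ln(1/\vartheta)}\Big).$$

**Proof.** During these iterations $E\supset x^*+\varepsilon(E_1-x^*)$. By (2.3), the first factor bounds the number of ellipsoids.

Suppose that $M+1\ge2$ consecutive evaluations use one ellipsoid. None of the first $M$ new linearizations causes an update, so each satisfies $\alpha_j>r|g^j|_B$. A serious step would give $\alpha_j\le r'|g^j|_B$. Hence these $M$ steps are null, and $\Delta=f(x^k)-f^*$ stays constant. Moreover,
$$(1-r'/r)\alpha_j\le f(x^k)-f_j(y)\le(1+r'/r)\alpha_j\quad\text{if }|y-c|_A\le r'.$$

For two consecutive indices among these $M$, the null step test and the presence of $f_j$ in the model give
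$$(1-r'/r)\alpha_{j+1}\le f(x^k)-f(y^{j+1})<m|v|\le m(1+r'/r)\alpha_j.$$
Thus $\alpha_{j+1}<\vartheta\alpha_j$. On the other hand, $(1-r'/r)\alpha_j\le f(x^k)-f(y^j)\le\Delta$, while $\Delta\le2\alpha_j/r$ by (2.4). Therefore $\vartheta^{M-1}\ge(r-r')/2$, and the second factor bounds $M+1$. ∎

For $r=1/(2N)$, $m=0.1$ and $r'=0.8r$ we have $\vartheta=0.9$, and the bound is $O(N^2\ln N\ln(2/\varepsilon))$.

## 7 - CONCLUSIONS

For weights bounded away from zero and $N\ge3$, no rate can be added to the convergence theorem for the basic ellipsoid trust region bundle method. A Lipschitz condition and the reset rule give a rate, but in polylogarithmic dimension its exponent is worse than that of the proximal bundle method. Shallow cuts restore the efficiency of the ellipsoid method, up to a factor $\ln N$, when the steps are sufficiently short compared with the threshold $1/(2N)$.

Our lower bounds do not cover weights that tend to zero, or the version with subgradient aggregation. We have not determined the worst case for Lipschitz objectives in a fixed dimension. The shallow-cut version with $(1-m)/(1+m)\le r'/r\le1$ also remains open.

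## REFERENCES

[D1] M. Díaz and B. Grimmer, Optimal convergence rates for the proximal bundle method, SIAM Journal on Optimization, 33 (2023), pp. 424-454.

[D2] Y. Du and A. Ruszczyński, Rate of convergence of the bundle method, Journal of Optimization Theory and Applications, 173 (2017), pp. 908-922.

[G1] J.L. Goffin, Convergence rates of the ellipsoid method on general convex functions, Mathematics of Operations Research, 8 (1983), pp. 135-150.

[H1] J.-B. Hiriart-Urruty and C. Lemaréchal, Convex Analysis and Minimization Algorithms II, Springer, Berlin, 1993.

[K1] K.C. Kiwiel, An ellipsoid trust region bundle method for nonsmooth convex minimization, Rapport de Recherche 586, INRIA, 1986.

[K2] K.C. Kiwiel, Efficiency of proximal bundle methods, Journal of Optimization Theory and Applications, 104 (2000), pp. 589-603.

[K3] V. Klee and G.J. Minty, How good is the simplex algorithm?, in: Inequalities III, O. Shisha, ed., Academic Press, New York, 1972, pp. 159-175.

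[L1] M. Laurent and A. Sassano, A characterization of knapsacks with the max-flow-min-cut property, Operations Research Letters, 11 (1992), pp. 105-110.

[L2] Z. Lin and Z. Zhang, Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration, arXiv:2609.11480, 2026.

[N1] A.S. Nemirovski and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, Chichester, 1983.

[R1] A. Rodomanov and Yu. Nesterov, Subgradient ellipsoid method for nonsmooth convex problems, Mathematical Programming, 199 (2023), pp. 305-341.

[T1] M.J. Todd, On minimum volume ellipsoids containing part of a given ellipsoid, Mathematics of Operations Research, 7 (1982), pp. 253-261.
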